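# Globally optimal solutions of split monotone inclusions for selection functions with finitely many nonconvex directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of $\varphi(x)=\frac12\|x\|^2-h(x)$ over the nonempty solution set of a split monotone variational inclusion in Hilbert spaces, with monotone Lipschitz single-valued parts. Instead of requiring $\nabla h$ to be a contraction, we assume that $\varphi$ is bounded on bounded sets and becomes strongly convex when a quadratic form of finite rank $k$ is added. For coercive $\varphi$ on a separable space, we give an explicit algorithm that uses neither the norm of the linear operator nor any constant of $h$. It approaches the set of global minimizers in norm, and it converges strongly if the minimizer is unique.

Given the $k$ directions and a sufficiently large radius, it finds a point with residual $O(\delta)$ and value at most $O(\varepsilon)$ above the minimum, where $\delta\le\varepsilon$. This takes $O(\delta^{-2})$ evaluations for $k\le1$, $O(\delta^{-2}\log(2/\varepsilon))$ for $k=2$, and $O(\delta^{-2}\varepsilon^{1-k/2})$ for $k\ge3$. For $k\ne2$, these orders are optimal among deterministic methods with a fixed resolvent parameter in infinite dimension, even for one fixed quadratic $h$.

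**Keywords:** Split monotone variational inclusion, nonconvex selection, global minimizer, strong convergence, oracle complexity.

**2020 MSC:** 47J25, 47H05, 90C26, 90C60.

## 1. Introduction

Many equilibrium and optimization models ask for a zero of $A+B$, where $A$ is a single-valued monotone operator and $B$ is maximal monotone. In split problems, a linear image of the unknown must meet a second requirement. The first example was the split feasibility problem of Censor and Elfving [6]. Byrne [3] solved it by the CQ algorithm, and López et al. [10] removed the operator norm from its stepsize. Byrne et al. [4] treated zeros of maximal monotone operators.

Moudafi [13] posed the split monotone variational inclusion problem: find $x\in H_1$ such that
$$0\in(A_1+B_1)x\quad\text{and}\quad 0\in(A_2+B_2)Lx,\tag{1.1}$$
where $L:H_1\to H_2$ is bounded and linear. Let $\Gamma$ be its solution set, and put $T_i=J_\lambda^{B_i}(I-\lambda A_i)$.

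In 2018, Suwannaprapa and Petrot [18] combined a self-adaptive stepsize $\gamma_n$ with the viscosity method [12]:
$$u_n=x_n-\gamma_nL^*(I-T_2)Lx_n,\qquad x_{n+1}=\alpha_n\nabla h(u_n)+(1-\alpha_n)T_1u_n.\tag{1.2}$$
They assumed that $\Gamma\ne\emptyset$, the $A_i$ are inverse strongly monotone, $\nabla h$ is a contraction, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Their main result [18, Theorem 3.5] is strong convergence to the solution of
$$\min_{x\in\Gamma}\ \varphi(x):=\tfrac12\|x\|^2-h(x).\tag{1.3}$$

Later work on split inclusions includes inertial schemes [22] and regularization by a strongly monotone operator [7]. Selection over implicitly given sets has been studied for strongly convex [21], convex [2] and quasiconvex [9] objectives. Nonconvex bilevel problems are considered in [5, 11], and the guarantees in [5] concern approximate stationarity. For nonconvex $\varphi$, however, a stationary point need not solve (1.3), and (1.2) can converge to the wrong point (Example 5.1).

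On an explicitly given polytope, Vavasis [20] approximated the global minimum of a quadratic with $k$ negative eigenvalues by solving $O(\varepsilon^{-k/2})$ convex programs. In (1.3), no projection onto $\Gamma$ is available, and the residual need not give any usable bound on the distance to $\Gamma$.

In this paper we solve (1.3) globally when $\varphi$ has $k$ nonconvex directions, in the sense of (H4) below. The function $h$ may be nonsmooth, the $A_i$ need only be monotone and Lipschitz, and no error bound or constraint qualification is imposed. We prove three results.

- If $\varphi$ is coercive, or a sufficiently large radius is supplied, a new algorithm approaches the global minimizers in norm (Theorem 3.7). The setting of [18] falls under $k=0$, and there the limit is the same as that of (1.2).
- Given the directions and such a radius, the algorithm satisfies the evaluation bounds in the abstract (Theorem 3.8). Thus one nonconvex direction does not change the order of the cost. For $k\ge3$, the bound saves a factor $1/\varepsilon$ over solving $\varepsilon^{-k/2}$ convex problems at cost $\delta^{-2}$ each.
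- For $k\ne2$, these bounds are optimal among deterministic methods with a fixed resolvent parameter in infinite dimension (Theorem 3.10).

Several ingredients are classical. The half-spaces come from Tseng [19] and Solodov and Svaiter [17], with steps as in [10]. Switching between feasibility and objective steps is due to Polyak [16]. Subdivision in the nonconvex variables goes back to Falk and Soland [8]; see also [20]. Resisting oracles are due to Nemirovsky and Yudin [14], and shift-type lower bounds for one nonexpansive map appear in [15]. The new points are the amount of work assigned to each level of the subdivision, with warm starts between levels, and the matching lower bound.

## 2. Preliminaries

All Hilbert spaces are real. Strong and weak convergence are written $\to$ and $\rightharpoonup$. The resolvent of a maximal monotone operator $B$ is $J_\lambda^B=(I+\lambda B)^{-1}$. The projection onto a nonempty closed convex set $C$ is nonexpansive and satisfies
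$$\|P_Cx-z\|^2\le\|x-z\|^2-\|x-P_Cx\|^2,\qquad z\in C.\tag{2.1}$$

**Lemma 2.1** ([1]). *Let $H$ be a Hilbert space.*

(i) *If $A:H\to H$ is monotone and Lipschitz and $B$ is maximal monotone, then $A+B$ is maximal monotone.*

(ii) *The zero set of a maximal monotone operator $B$ is closed and convex. If $y_n\in Bx_n$, $x_n\rightharpoonup x$ and $y_n\to0$, then $0\in Bx$.*

(iii) (Minty) *If $N:H\to H$ is nonexpansive, then $\frac12(I+N)=J_1^B$ for some maximal monotone $B$.*

(iv) (Kirszbraun–Valentine) *A nonexpansive map from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

(v) *A convex function $H\to\mathbb R$ that is bounded on bounded sets is continuous and weakly lower semicontinuous. Its subdifferential is everywhere nonempty and is bounded on bounded sets.*

## 3. Main results

Fix an orthonormal system $e_1,e_2,\dots$ in $H_1$, which may be infinite, finite or empty. Let $P_k$ be the orthogonal projection onto the span of its first $k$ members, with $P_0=0$. We use the following assumptions.

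- **(H1)** $A_i:H_i\to H_i$ is monotone and $\ell$-Lipschitz for $i=1,2$, and $\lambda>0$ satisfies $\theta:=\lambda\ell<1$.
- **(H2)** $B_i:H_i\to2^{H_i}$ is maximal monotone for $i=1,2$.
- **(H3)** $L:H_1\to H_2$ is bounded and linear, and $\Gamma\ne\emptyset$.
- **(H4)** $h:H_1\to\mathbb R$ is bounded on bounded sets, and for some integer $k\ge0$ and some $b\ge0$, $\mu>0$, the function
$$\psi(x)=\varphi(x)+\tfrac b2\|P_kx\|^2-\tfrac\mu2\|x\|^2$$
is convex.

By Lemma 2.1, $\Gamma$ is closed and convex, and $\varphi$ is continuous and weakly lower semicontinuous. Put
$$\partial\varphi(x)=\partial\psi(x)+\mu x-bP_kx,\qquad \partial h(x)=x-\partial\varphi(x).$$
These are the Clarke subdifferentials, and they reduce to gradients when $h$ is differentiable. For $\xi\in\partial\varphi(x)$ and $z\in H_1$, convexity of $\psi$ gives
$$\varphi(z)\ge\varphi(x)+\langle\xi,z-x\rangle+\tfrac\mu2\|z-x\|^2-\tfrac b2\|P_k(z-x)\|^2.\tag{3.1}$$

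Let $\varphi^*=\inf_\Gamma\varphi$, and let $S$ be the set of global minimizers of (1.3). A pair $(k,R)$ is *admissible* if (H4) holds for this $k$ with constants satisfying
$$R\ge\max\{1,2\sqrt{kb/\mu}\},$$
and $S$ contains a point of norm at most $R$. We measure infeasibility by
$$r(x)=\|x-T_1x\|+\|Lx-T_2Lx\|,$$
which vanishes exactly on $\Gamma$.

For $x\in H_i$, define
$$d_i(x)=x-T_ix-\lambda(A_ix-A_iT_ix),\qquad \tau_i(x)=\langle d_i(x),x-T_ix\rangle.$$
For $x\in H_1$, define $u=u(x)$, $v=v(x)$ and $s(x)\ge0$ by
$$u=x-\frac{\tau_2(Lx)}{\|L^*d_2(Lx)\|^2}L^*d_2(Lx),\qquad v=u-\frac{\tau_1(u)}{\|d_1(u)\|^2}d_1(u),$$
$$s(x)^2=\|x-u\|^2+\|u-v\|^2.$$
A term with zero denominator is omitted.

**Algorithm 3.1 (one search).** The inputs are $k$, $R\ge1$ and $0<\delta\le\varepsilon\le1$. Put $\rho_j=R^22^{-j}$, and let $j_*$ be the least $j\ge0$ with $\rho_j^2\le\varepsilon$.

The cube of level $0$ is $[-R,R]^k$. Halving all sides of a cube of level $j$ gives its $2^k$ closed children, of level $j+1$. For $k=0$ there is one cube at each level. For a cube $Q$, the map $\Pi_Q$ first projects onto the ball $\{\|x\|\le R\}$ and then clips the first $k$ coordinates to $Q$.

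For each cube $Q$ of level $j\le j_*$, make the following *run*. Start at $\Pi_Qx$, where $x$ is the final point of the parent's run, or $x=0$ if $j=0$. Perform $\lfloor36\rho_j^2/\delta^2\rfloor+1$ steps, each as follows.

- If $s(x)>\delta$, replace $x$ by $\Pi_Qv(x)$.
- If $s(x)\le\delta$, *record* $x$, choose $\zeta\in\partial h(x)$, and replace $x$ by
$$\Pi_Q\big(\alpha\zeta+(1-\alpha)x\big),\qquad \alpha=\frac{\varepsilon}{\max\{1,\|x-\zeta\|\}}.$$

**Algorithm 3.2.** Choose $0<\delta_n\le\varepsilon_n\le1$ with $\varepsilon_n\to0$, and finite lists $\mathcal L_n$ of pairs $(k,R)$. At stage $n$, apply Algorithm 3.1 with $\delta_n,\varepsilon_n$ to every pair in $\mathcal L_n$. Let $x_n$ be a point with the least value of $\varphi$ among those recorded at this stage, or $x_n=0$ if there is none.

**Remark 3.3.** One step evaluates each resolvent, $L$ and $L^*$ once, each $A_i$ twice, and $h$ and $\partial h$ at most once. The norm of $L$ is never used. A depth-first traversal stores only $j_*+O(1)$ vectors.

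**Remark 3.4.** The hypotheses of [18] imply (H1)–(H4). A $\beta$-inverse strongly monotone operator is monotone and $1/\beta$-Lipschitz, so (H1) covers the range $0<\lambda<\beta$ used in the proof there. If $\nabla h$ is a $\kappa$-contraction, then $\frac\kappa2\|\cdot\|^2-h$ has a monotone gradient. Hence (H4) holds with $k=b=0$ and $\mu=1-\kappa$. In that case $\varphi$ is coercive, and $S$ consists of the unique point $\bar x=P_\Gamma\nabla h(\bar x)$.

**Lemma 3.5.** *Assume (H1)–(H3), and put $c_L=(5+2\|L\|)/(1-\theta)$. For $x\in H_1$ and $z\in\Gamma$,*
$$\|v(x)-z\|^2\le\|x-z\|^2-s(x)^2,\qquad r(x)\le c_Ls(x).\tag{3.2}$$
*Moreover, if $x_n\rightharpoonup p$ and $r(x_n)\to0$, then $p\in\Gamma$.*

*Proof.* The definition of the resolvent gives $d_i(x)\in\lambda(A_i+B_i)T_ix$ for $x\in H_i$. If $z_i$ is a zero of $A_i+B_i$, monotonicity yields $\langle d_i(x),T_ix-z_i\rangle\ge0$. Together with (H1), this gives
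$$\langle d_i(x),x-z_i\rangle\ge\tau_i(x)\ge(1-\theta)\|x-T_ix\|^2,\qquad \|d_i(x)\|\le2\|x-T_ix\|.\tag{3.3}$$
In particular, for $x\in H_1$,
$$\langle L^*d_2(Lx),x-z\rangle\ge\tau_2(Lx),\qquad\langle d_1(u),u-z\rangle\ge\tau_1(u).$$
Thus a zero denominator forces the corresponding residual to vanish. Expanding squares, we obtain
$$\|u-z\|^2\le\|x-z\|^2-\|x-u\|^2,\qquad\|v-z\|^2\le\|u-z\|^2-\|u-v\|^2,$$
which proves the first inequality in (3.2).

By (3.3),
$$(1-\theta)\|Lx-T_2Lx\|\le2\|L\|\|x-u\|,\qquad(1-\theta)\|u-T_1u\|\le2\|u-v\|.$$
Since $T_1$ is $2$-Lipschitz, $\|x-T_1x\|\le\|u-T_1u\|+3\|x-u\|$. The second inequality follows.

Finally, suppose that $x_n\rightharpoonup p$ and $r(x_n)\to0$. Then $T_1x_n\rightharpoonup p$ and $T_2Lx_n\rightharpoonup Lp$, while $d_1(x_n)\to0$ and $d_2(Lx_n)\to0$. Lemma 2.1 (i) and (ii) give $p\in\Gamma$. □

The next lemma shows that a search finds a nearly optimal value.

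**Lemma 3.6.** *Assume (H1)–(H4), and let $(k,R)$ be admissible. Let $M\ge1$ bound the norms of the elements of $\partial\varphi(x)$ for $\|x\|\le R\sqrt{1+k}$. Then Algorithm 3.1 records a point $x$ with*
$$\varphi(x)\le\varphi^*+(M+\mu/2)\varepsilon.\tag{3.4}$$

*Proof.* Every point of a run has norm at most $R\sqrt{1+k}$. The definition of $j_*$ also gives
$$\rho_j^2\ge\varepsilon/4,\quad\text{and hence}\quad\varepsilon\le2\rho_j,\qquad 0\le j\le j_*.\tag{3.5}$$

Suppose that no recorded point satisfies (3.4). Choose $z\in S$ with $\|z\|\le R$, and nested cubes $Q_0\supset\dots\supset Q_{j_*}$ containing its first $k$ coordinates. Each $\Pi_{Q_j}$ is nonexpansive and fixes $z$. Consider a step $x\mapsto x^+$ in the run of $Q_j$, and write $D=\|x-z\|$ and $D_+=\|x^+-z\|$.

If $s(x)>\delta$, Lemma 3.5 gives
$$D_+^2\le D^2-\delta^2.\tag{3.6}$$

If $s(x)\le\delta$, then $x$ is recorded and $x^+=\Pi_{Q_j}(x-\alpha\xi)$, where $\xi=x-\zeta\in\partial\varphi(x)$. The first $k$ coordinates of both $x$ and $z$ lie in $Q_j$, so
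$$b\|P_k(x-z)\|^2\le4kbR^24^{-j}\le\mu\rho_j^2.$$
By (3.1) and the failure of (3.4),
$$\langle\xi,x-z\rangle>M\varepsilon+\tfrac\mu2(\varepsilon+D^2-\rho_j^2).$$
Note that $\alpha\ge\varepsilon/M$ and $\alpha\|\xi\|\le\varepsilon$. If $D\ge\rho_j$ or $j=j_*$, it follows that
$$D_+^2\le D^2-2\varepsilon^2+\varepsilon^2,$$
so (3.6) holds again. In the remaining case $D<\rho_j$, and (3.5) gives $D_+\le D+\varepsilon\le3\rho_j$.

Thus, during the run of $Q_j$, the ball of radius $3\rho_j$ about $z$ is invariant, and every step taken from outside it satisfies (3.6). The run has more than $36\rho_j^2/\delta^2$ steps. If it starts within $6\rho_j$ of $z$, it therefore ends within $3\rho_j=6\rho_{j+1}$ of $z$.

The first run starts within $R\le\rho_0$ of $z$. By induction, the run of $Q_{j_*}$ starts within $6\rho_{j_*}$ of $z$. Every step of this last run satisfies (3.6), so its final squared distance to $z$ is negative. This is a contradiction. □

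**Theorem 3.7.** *Assume (H1)–(H4), and let $\{x_n\}$ be generated by Algorithm 3.2. Suppose that one of the following holds:*

(a) *$\varphi$ is coercive, and $\mathcal L_n$ consists of all integer pairs $(k,R)$ with $0\le k\le n$ and $1\le R\le n$ for which $P_k$ is defined;*

(b) *$\mathcal L_n=\{(k,R)\}$ for one fixed admissible pair.*

*Then $S\ne\emptyset$, the sequence $\{x_n\}$ is relatively compact in norm, and*
$$\operatorname{dist}(x_n,S)\to0,\qquad\varphi(x_n)\to\varphi^*.$$
*If (1.3) has a unique global minimizer $\bar x$, then $x_n\to\bar x$. If, in addition, $h$ is differentiable, then $\bar x=P_\Gamma\nabla h(\bar x)$.*

*Proof.* In case (a), coercivity and weak lower semicontinuity give $S\ne\emptyset$. Hence, in both cases, one fixed admissible pair belongs to $\mathcal L_n$ for all large $n$. By Lemmas 3.5 and 3.6, there is a constant $C$ such that, for these $n$,
$$r(x_n)\le c_L\delta_n,\qquad\varphi(x_n)\le\varphi^*+C\varepsilon_n.$$
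The sequence is bounded, by coercivity in case (a) and by construction in case (b).

Let $x_{n_i}\rightharpoonup p$. Lemma 3.5 gives $p\in\Gamma$. Since $P_k$ has finite rank, $P_k(x_{n_i}-p)\to0$. Applying (3.1) at $p$, with $z=x_{n_i}$, we get
$$\varphi^*\ge\limsup_i\varphi(x_{n_i})\ge\varphi(p)+\tfrac\mu2\limsup_i\|x_{n_i}-p\|^2.$$
As $\varphi(p)\ge\varphi^*$, we conclude that $p\in S$ and $x_{n_i}\to p$.

Every subsequence therefore has a further subsequence converging strongly to a point of $S$. With the continuity of $\varphi$, this proves the convergence assertions. The last equation is the first-order condition $\langle\bar x-\nabla h(\bar x),z-\bar x\rangle\ge0$ for $z\in\Gamma$. □

To state the cost, put
$$E_k(\varepsilon)=\begin{cases}1,&k=0,1,\\ \log(2/\varepsilon),&k=2,\\ \varepsilon^{1-k/2},&k\ge3.\end{cases}$$

**Theorem 3.8.** *Assume (H1)–(H4), let $(k,R)$ be admissible, and let $0<\delta\le\varepsilon\le1$. Algorithm 3.1 takes at most $C_{k,R}\,\delta^{-2}E_k(\varepsilon)$ steps, where $C_{k,R}$ depends only on $k$ and $R$. Its best recorded point satisfies*
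$$r(x)\le c_L\delta,\qquad\varphi(x)-\varphi^*\le(M+\mu/2)\varepsilon.$$
*In case (b) of Theorem 3.7 with $\delta_n=\varepsilon_n=2^{-n}$, the latest output $x$ after $N$ steps in total satisfies*
$$\max\{r(x),\varphi(x)-\varphi^*\}=\begin{cases}O(N^{-1/2}),&k=0,1,\\ O\big((\log N/N)^{1/2}\big),&k=2,\\ O(N^{-2/(k+2)}),&k\ge3.\end{cases}$$

*Proof.* The accuracy follows from Lemmas 3.5 and 3.6. By (3.5), $\delta^2\le4\rho_j^2$, so a run of level $j$ has at most $40\rho_j^2/\delta^2$ steps. There are $2^{kj}$ such runs. The total is at most
$$40R^4\delta^{-2}\sum_{j=0}^{j_*}2^{(k-2)j}.$$
Since $2^{j_*}\le2R^2/\sqrt\varepsilon$, the first assertion follows.

If $n$ is the last completed stage, summing the costs through stage $n+1$ gives $4^n\le N\le C4^nE_k(2^{-n})$. Solving for $2^{-n}$ proves the rates. □

The bound on $\varphi(x)-\varphi^*$ is one-sided, because $x$ may lie outside $\Gamma$.

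We now turn to the lower bound. The following lemma builds an isometry in response to queries. Each query adds at most one unit to the total squared norm of $m$ invariant linear functionals.

**Lemma 3.9.** *Let $f_1,\dots,f_m\in\ell^2$ be orthonormal. Suppose that $w_1,\dots,w_n\in\ell^2$ are presented successively, each possibly depending on the earlier answers. One can give answers $Vw_1,\dots,Vw_n$ with the following properties.*

(i) *$V$ is a linear isometry on $X=\operatorname{span}\{w_1,\dots,w_n\}$, and its range is orthogonal to every $f_i$.*

(ii) *There are $j\in\{1,\dots,m\}$ and $g\in\ell^2$ such that*
$$\|g\|^2\le1+\frac nm,\qquad\langle Vw,g\rangle=\langle w,g\rangle\quad(w\in X),$$
*and $\langle f_j,g\rangle=1$, while $\langle f_i,g\rangle=0$ for $i\ne j$.*

*Proof.* We maintain finite-dimensional spaces $X\subset Y$ with all $f_i\in Y$. We also maintain an isometry $V:X\to Y$ with range orthogonal to the $f_i$, and a linear map $G:Y\to\mathbb R^m$. The map $G$ sends the $f_i$ to the standard basis and satisfies
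$$GV=G\ \text{ on }X,\qquad\|Gw\|\le\|w\|\ \text{ for }w\in Y\cap X^\perp.\tag{3.7}$$
Initially $X=\{0\}$ and $Y=\operatorname{span}\{f_i\}$.

When $w$ is presented, enlarge $Y$ to contain it, and extend $G$ by zero on the new orthogonal direction, if there is one. This preserves (3.7). If $w\in X$, the answer is already defined.

Otherwise, let $q$ be the normalized component of $w$ orthogonal to $X$. Choose a unit vector $q'\perp Y$ and set
$$Vq=q',\qquad Gq'=Gq.$$
Adjoin $q$ to $X$ and $q'$ to $Y$. Then $V$ is still an isometry with range orthogonal to the $f_i$. In $Y\cap X^\perp$, the direction $q$ has been replaced by $q'$, which has the same image under $G$. Hence (3.7) persists.

The squared Hilbert–Schmidt norm of $G$ starts at $m$ and increases by at most $\|Gq\|^2\le1$ per query. At the end, write $Gw=(\langle w,g_i\rangle)_{i=1}^m$ with $g_i\in Y$. Then $\sum_i\|g_i\|^2\le m+n$. Take $g=g_j$ of least norm. □

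Fix $k\ge0$ and let
$$H_1=H_2=H=\mathbb R^{k+1}\times\mathbb R\times\ell^2.$$
Write $x=(p,\sigma,w)$ with $p=(y,t)\in\mathbb R^k\times\mathbb R$, and take
$$L=I,\qquad A_1=A_2=0,\qquad\lambda=1,\qquad h(x)=\|y\|^2.\tag{3.8}$$
Then (H4) holds for the $y$-coordinates with $b=2$ and $\mu=1$. A *query* at $x$ returns $J_1^{B_1}x$ and $J_1^{B_2}x$. A deterministic method knows (3.8), and may choose each query and its output as any function of the earlier answers.

**Theorem 3.10.** *Let $0<\delta\le\varepsilon\le1/128$. Consider a deterministic method for (3.8) with a budget of $N$ queries. Suppose that its output $\hat x$ satisfies*
$$r(\hat x)\le\delta,\qquad\varphi(\hat x)\le\varphi^*+\varepsilon$$
*for all maximal monotone $B_1,B_2$ with $\emptyset\ne\Gamma\subset\{\|x\|\le2\}$. Then*
$$N\ge c_k\,\delta^{-2}\max\{1,\varepsilon^{1-k/2}\},$$
*where $c_k>0$ depends only on $k$.*

*Proof.* Fix $a\in[48\varepsilon,1]$. Choose a maximal family $y_1,\dots,y_m$ in the unit ball of $\mathbb R^k$ with $\|y_i-y_j\|^2\ge8a$ for $i\ne j$. Comparing volumes gives $m\ge\max\{1,(8a)^{-k/2}\}$. For $k=0$ we have $m=1$.

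Put $n=N+1$. We claim that
$$n\ge\frac{ma}{512\,\delta^2}.\tag{3.9}$$
The choice $a=1$ then gives $n\ge32$, so that $N\ge n/2$. The theorem follows from the two choices $a=1$ and $a=48\varepsilon$. Suppose that (3.9) fails.

*Step 1: Candidate locations.* For $p=(y,t)$ and $p'=(y',t')$, put $[p,p']=tt'-\langle y,y'\rangle$. Then
$$\varphi(p,\sigma,w)=\tfrac12\big([p,p]+\sigma^2+\|w\|^2\big).$$
Let $t_j=\sqrt{1+\|y_j\|^2}$ and $p_j=(y_j,t_j)$. Thus $[p_j,p_j]=1$ and $1\le\|p_j\|\le\sqrt3$. The function $\sqrt{1+\|y\|^2}$ is $1/\sqrt2$-Lipschitz on the unit ball. Hence, for $i\ne j$,
$$[p_i,p_j]=1+\tfrac12\big(\|y_i-y_j\|^2-(t_i-t_j)^2\big)\ge1+2a.\tag{3.10}$$

On $\Delta=\operatorname{conv}\{p_1,\dots,p_m\}$, define
$$\beta_j(p)=\frac{\max\{0,1+a-[p,p_j]\}}{\|p_j\|},\qquad\beta=\sum_j\beta_j.$$
Write $p\in\Delta$ as a convex combination $\sum_i\omega_ip_i$. By (3.10), $[p,p_j]\ge1+2a(1-\omega_j)$. So $\beta_j(p)>0$ forces $\omega_j>1/2$, and at most one $\beta_j(p)$ is positive. Also,
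$$[p,p]=\sum_j\omega_j[p,p_j]\ge1+a-2\beta(p).\tag{3.11}$$

*Step 2: A nonexpansive map on $\Delta$.* Put $c=8\delta/a\le1/6$. Let $\nu_j=(-y_j,t_j)/\|p_j\|$, which is a unit vector with $[p,p_j]=\|p_j\|\langle p,\nu_j\rangle$. Choose orthonormal $f_1,\dots,f_m\in\ell^2$, and set
$$\Phi(p)=p+2c^2\sum_j\beta_j(p)\nu_j,\qquad F(p)=c\sum_j\beta_j(p)f_j.$$
The map $(\Phi,c\beta,F)$ is continuous and piecewise affine on $\Delta$, with finitely many pieces. Where $\beta=0$, it is an isometry. Where $\beta_i>0$, its linear part sends $q$ to a vector of squared norm
$$\|q\|^2+(4c^4-2c^2)\langle q,\nu_i\rangle^2\le\|q\|^2.$$
Subdividing segments shows that this map is nonexpansive on $\Delta$.

For every $p\in\Delta$ and every $j$, we also have
$$\|\Phi(p)-p_j\|^2+c^2\beta(p)^2+\|F(p)\|^2\le\|p-p_j\|^2+4c^2a\beta_j(p).\tag{3.12}$$
This is clear if $\beta(p)=0$. If $\beta=\beta_i(p)>0$, the left side minus $\|p-p_j\|^2$ equals
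$$4c^2\beta\langle\nu_i,p-p_j\rangle+(4c^4+2c^2)\beta^2,$$
which is at most
$$4c^2\beta\big(\langle\nu_i,p-p_j\rangle+\beta\big)=4c^2\beta\,\frac{1+a-[p_i,p_j]}{\|p_i\|}.$$
The last fraction is at most $a$ if $i=j$, and it is negative otherwise. This proves (3.12).

*Step 3: The answers.* Let $C=\Delta\times\{0\}\times\{\|w\|\le1\}$, a closed convex subset of $\{\|x\|\le2\}$. For a query $x$, write $P_Cx=(p,0,w)$, obtain $Vw$ from Lemma 3.9, and define
$$U_\pm(p,0,w)=\big(\Phi(p),\ \pm c\beta(p),\ Vw+F(p)\big).$$
Return $\frac12(x+U_+P_Cx)$ and $\frac12(x+U_-P_Cx)$. Treat the output $\hat x$ as the $n$th query.

The isometry $V$ has range orthogonal to the $f_i$. By Step 2, each of $U_+$ and $U_-$ is therefore nonexpansive on the finite set of projected queries.

*Step 4: A solution consistent with the answers.* Take $j$ and $g$ from Lemma 3.9, and put
$$w^*=2ca\,g=16\delta g,\qquad z=(p_j,0,w^*).$$
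Since (3.9) fails and $128\delta^2\le\varepsilon$,
$$\tfrac12\|w^*\|^2\le128\delta^2(1+n/m)<\varepsilon+a/4.\tag{3.13}$$
In particular, $\|w^*\|\le1$ and $z\in C$. For each projected query $(p,0,w)$, Lemma 3.9 gives
$$\|Vw+F(p)-w^*\|^2=\|w-w^*\|^2+\|F(p)\|^2-4c^2a\beta_j(p).$$
Combining this with (3.12), we obtain
$$\|U_\pm(p,0,w)-z\|\le\|(p,0,w)-z\|.$$

We may therefore set $U_\pm z=z$ and extend both maps nonexpansively to $H$, by Lemma 2.1 (iv). Lemma 2.1 (iii) provides maximal monotone operators with
$$J_1^{B_1}=\tfrac12(I+U_+P_C),\qquad J_1^{B_2}=\tfrac12(I+U_-P_C).$$
They reproduce all the answers, and $z\in\Gamma$. If $x\in\Gamma$, then
$$\|x-z\|=\|U_+P_Cx-z\|\le\|P_Cx-z\|,$$
so $x\in C$ by (2.1). Thus this instance belongs to the class in the theorem. By (3.13),
$$\varphi^*\le\varphi(z)<\tfrac12+\varepsilon+\tfrac a4.\tag{3.14}$$

*Step 5: The output fails.* Write $\hat x=(\hat p,\hat\sigma,\hat w)$ and $P_C\hat x=(p,0,w)$. Then
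$$\delta\ge r(\hat x)=\tfrac12\|\hat x-U_+P_C\hat x\|+\tfrac12\|\hat x-U_-P_C\hat x\|\ge\max\{\|\hat p-\Phi(p)\|,\ c\beta(p)\}.$$
Hence $\beta(p)\le a/8$ and $\|\hat p-p\|\le\delta+2c\delta\le2\delta$. By (3.11) and $\|p\|\le\sqrt3$,
$$\varphi(\hat x)\ge\tfrac12[\hat p,\hat p]\ge\tfrac12[p,p]-2\sqrt3\,\delta-2\delta^2\ge\tfrac12+\tfrac{3a}8-4\varepsilon.$$
With (3.14), this gives $\varphi(\hat x)-\varphi^*>a/8-5\varepsilon\ge\varepsilon$. This contradiction proves (3.9). □

**Remark 3.11.** The pair $(k,R)$ with $R=\max\{2,2\sqrt{2k}\}$ is admissible for every instance in Theorem 3.10, and $c_L$ and $M$ can be chosen to depend only on $k$. After dividing both tolerances by a constant, Theorem 3.8 applies to the whole class. For $0<\delta\le\varepsilon\le1/128$ and $k\ne2$, the deterministic query complexity of this class is therefore $\Theta(\delta^{-2}E_k(\varepsilon))$.

## 4. Applications

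### 4.1. Compact nonconvexity

In a separable space, the nonconvex directions need not be known.

**Theorem 4.1.** *Assume (H1)–(H3), and let $(e_i)$ be any orthonormal basis of a separable space $H_1$. Let $h$ be bounded on bounded sets. Suppose that*
$$\varphi(x)+\tfrac12\|Kx\|^2-\tfrac{\mu_0}2\|x\|^2$$
*is convex for some $\mu_0>0$ and some compact linear operator $K$ from $H_1$ into a Hilbert space. Then (H4) holds. If $\varphi$ is also coercive, the conclusions of Theorem 3.7 hold with the lists in (a), which use neither $K$ nor $\mu_0$.*

*Proof.* By compactness, there is $k$ with $2\|K(I-P_k)\|^2\le\mu_0/2$. With $b=2\|K\|^2$, the quadratic form
$$\tfrac b2\|P_kx\|^2+\tfrac{\mu_0}4\|x\|^2-\tfrac12\|Kx\|^2$$
is nonnegative, hence convex. Adding it to the given convex function proves (H4) with $\mu=\mu_0/2$. □

For differentiable $h$, the convexity assumption follows from
$$\langle\nabla h(x)-\nabla h(x'),x-x'\rangle\le\kappa\|x-x'\|^2+\|K(x-x')\|^2,\qquad\kappa<1.$$
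This covers $h=h_0+f\circ K_0$, where $\nabla h_0$ is a contraction, $K_0$ is compact and linear, and $\nabla f$ is Lipschitz with an arbitrary constant.

### 4.2. Convergence for almost every linear perturbation

**Theorem 4.2.** *Assume (H1)–(H4), and suppose that $\varphi(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. For almost every $q\in\operatorname{ran}P_k$, the function $\varphi-\langle q,\cdot\rangle$ has a unique global minimizer on $\Gamma$. Algorithm 3.2, applied to $h+\langle q,\cdot\rangle$ with the lists in Theorem 3.7 (a), converges strongly to it.*

*Proof.* The function $W(q)=\min_\Gamma(\varphi-\langle q,\cdot\rangle)$ is finite and concave on $\operatorname{ran}P_k$, so it is differentiable almost everywhere. Every minimizer $p$ for $q$ satisfies
$$W(q')\le W(q)-\langle q'-q,P_kp\rangle,\qquad q'\in\operatorname{ran}P_k.$$
At a point of differentiability, all minimizers therefore have $P_kp=-\nabla W(q)$. By (H4), $\varphi$ is strongly convex on every segment along which $P_k$ is constant. Hence the minimizer is unique. The perturbed function is coercive and satisfies (H4), so Theorem 3.7 applies. □

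## 5. Examples

**Example 5.1.** Let $H_1=H_2=\mathbb R$, $L=I$ and $A_1=A_2=B_2=0$. Let $B_1$ be the normal cone operator of $[-1,2]$, and let $h(x)=x^2$. Then $\varphi(x)=-x^2/2$ and $S=\{2\}$.

Start (1.2) at $x_1=-1$ with $\alpha_n=1/(n+2)$. By induction, $x_n\in[-2,-1]$ and
$$x_{n+1}=-1+\alpha_n(2x_n+1).$$
Thus (1.2) converges to $-1$, which is not a global minimizer. The pair $(1,3)$ is admissible with $b=2$ and $\mu=1$, so Algorithm 3.2 with this pair converges to $2$.

**Example 5.2.** Let $H_1=H_0^1(0,1)$ with $\|x\|=\|x'\|_{L^2}$ and basis $e_i(t)=\sqrt2\sin(i\pi t)/(i\pi)$. For $c>0$, consider the double-well energy
$$\varphi(x)=\frac12\int_0^1|x'|^2+\frac c4\int_0^1(x^2-1)^2.$$
It is coercive and bounded on bounded sets. It is nonconvex when $c>\pi^2$, since its second derivative at $0$ along $e_1$ is $1-c/\pi^2$.

The function $\varphi(x)+\frac c2\|x\|_{L^2}^2-\frac12\|x\|^2$ is convex, and
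$$\|x\|_{L^2}^2\le\frac{\|P_kx\|^2}{\pi^2}+\frac{\|x\|^2}{(k+1)^2\pi^2}.$$
Hence (H4) holds whenever $c<(k+1)^2\pi^2$, with $b=c/\pi^2$ and $\mu=1-c/((k+1)^2\pi^2)$. For $\pi^2<c<4\pi^2$ we may take $k=1$. For any split problem satisfying (H1)–(H3) and any sufficiently large $R$, Theorem 3.8 then gives the rate $O(N^{-1/2})$ for the residual and for the excess over the global minimum.

## 6. Concluding remarks

The contraction assumption of [18] makes the selection problem strongly convex. Under (H1)–(H4), with coercivity or an admissible pair, global selection remains possible for nonconvex and nonsmooth functions, still without the norm of $L$. This requires a different algorithm, whose cost grows exponentially with $k$. When there are several global minimizers, we prove convergence to their set and do not claim convergence to one of them.

For $k=2$, a logarithmic gap remains between Theorems 3.8 and 3.10. The lower bound also leaves open whether randomization, or access to resolvents with varying parameters, can reduce the number of evaluations.
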